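# Sharp Lower Bounds for Multiplicity in Global Games with Signals over the Attack's Net Size

Claude

*Autonomous unpublished manuscript*

***Abstract:*** *We study the regime change game of Grafenhofer and Kuhle (2021) in which agents hold a flat prior and each receives one private signal, the attack's net size plus noise. For every noise density of bounded variation, all equilibria with a continuous attack function have the same regime change threshold. It follows that the threshold is unique among all equilibria if the noise has Fisher information at most 4, or if its density is unimodal and almost everywhere below 1. Neither constant can be raised. With normal noise, equilibrium is unique if and only if precision is at most 2π. Monotone strategies cannot be presumed: with sufficiently dispersed Cauchy noise, the number of cutoffs in the unique equilibrium grows without bound as the cost of attacking vanishes.*

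## 1 Introduction

A depositor wants to know whether withdrawals $A$ will exceed the bank's reserves $\theta$. Grafenhofer and Kuhle (2021) study a global game in which each agent privately observes this difference with an error. They show that normal errors of precision $\alpha_z>2\pi$ allow multiple equilibria. They also announce that poor information over actions gives uniqueness, but their only uniqueness proof concerns the benchmark without such information. We ask how far the precision required for multiplicity can be lowered, either through other equilibria or through other error distributions.

There are two possible sources of multiplicity. First, for a given strategy, the crowd may have several steady states at the same fundamental. This is the mechanism behind the bound $2\pi$. Second, the strategy determines how the attack varies with the fundamental, and hence what the signal means. Different strategies might then justify themselves even if each has a single steady state.

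Our main result is that, under a flat prior, the second source alone never moves the threshold at which the regime falls. For every error density of bounded variation, at every precision, all equilibria with a continuous attack function have the same threshold. Together with matching constructions, this gives three sharp bounds:

- With normal errors, and for every cost of attacking, equilibrium is unique if and only if $\alpha_z\le 2\pi$.
- With a bounded, symmetric, unimodal error density, the threshold is unique for every cost if and only if the density is below one almost everywhere.
- With errors of any shape, the threshold is unique if their Fisher information is at most $4$. Laplace errors give a continuum of thresholds at every level above $4$.

The Fisher information of a normal error is $\alpha_z$. A change in the shape of the errors can thus lower the constant $2\pi$ to $4$, and no further.

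*Interpretation:* Our uniqueness condition says that a shift of $\Delta$ in the attack's net size changes the probability of any set of signals by less than $\Delta$. Uniqueness does not make behavior simple. With Cauchy errors, agents in the unique equilibrium may switch between attacking and abstaining arbitrarily often as their signal rises. Moreover, without unimodality, neither a low density nor a large variance guarantees uniqueness.

*Related literature:* The closest work is Grafenhofer and Kuhle (2019, 2021), who give sufficient conditions for multiplicity with normal, bounded, and more general symmetric errors. Section 4 develops their idea of switching between branches of the steady state equation. We know of no earlier converse. Angeletos and Werning (2006) study public signals over actions, and Dasgupta (2007) studies private signals over the actions of early movers.

The uniqueness arguments of Carlsson and van Damme (1993), Morris and Shin (1998) and Frankel et al. (2003) use exogenous information and monotone best responses. From the last of these papers we take the idea of translating one equilibrium against another. We then add two optimality inequalities, as in Rosen (1965) and Lasry and Lions (2007). The new step is an identity which signs this sum once the two thresholds have been aligned.

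Continuity plays a related role elsewhere. Pálvölgyi and Venter (2016) show that the Grossman–Stiglitz model has one continuous equilibrium and many discontinuous ones. Breon-Drish (2015) obtains uniqueness among continuous equilibria in asset markets with an exponential family structure. Morris and Yang (2022) obtain uniqueness in coordination games where stochastic choice rules are continuous in the state.

*Organization:* Section 2 sets up the game. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 treats heavy-tailed and multimodal errors. Section 6 discusses the scope of the results.

## 2 Model

Each agent in a unit mass either attacks, at cost $c\in(0,1)$, or abstains and receives zero. Attackers receive a gross payoff of one if the regime falls, which happens when the mass of attackers satisfies $A\ge\theta$. The prior over $\theta$ is flat on $\mathbf R$. Agent $i$ observes only

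$$z_i=A-\theta+\rho_i .$$

Errors are independent, with density $g$ and distribution function $G$. **Throughout, $g$ has bounded variation.** We take $g$ right-continuous and denote its total variation by $2\kappa$. This covers all bounded unimodal densities, for which $\kappa=\sup g$, and all densities with finite Fisher information.

A strategy is a measurable function $s:\mathbf R\to[0,1]$, giving the probability of attacking at each signal. If the attack's net size is $w$, the mass of agents who attack is

$$p_s(w)=\int s(z)g(z-w)\,dz .$$

For a measurable attack function $A:\mathbf R\to[0,1]$, write $w(\theta)=A(\theta)-\theta$. With $\chi$ denoting an indicator, the expected gain from attacking at signal $z$, multiplied by the signal's density, is

$$U(z)=\int\big(\chi_{\{w(\theta)\ge0\}}-c\big)\,g(z-w(\theta))\,d\theta . \tag{1}$$

The integrand is dominated by $\bar g(z+\theta)$, where $\bar g(x)$ is $g(x)$ plus the variation of $g$ on $[x-1,x]$. This bound is integrable and does not depend on $A$.

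**Definition 1 (Equilibrium).** *A pair $(A,s)$ is an equilibrium if*

$$A(\theta)=p_s(A(\theta)-\theta)\quad\text{for all }\theta, \tag{2}$$

$$s=1\text{ a.e. on }\{U>0\},\qquad s=0\text{ a.e. on }\{U<0\}. \tag{3}$$

*It is continuous if $A$ is continuous. It has threshold $t$ if the regime falls for all $\theta<t$ and survives for all $\theta>t$.*

We identify strategies that agree almost everywhere. Grafenhofer and Kuhle (2021) require indifferent agents to attack. We allow any tie-breaking, so our uniqueness results also cover their convention.

The set $\mathcal S$ of strategies is convex, and it is compact and metrizable in the weak* topology of $L^\infty$. Convergence of strategies refers to this topology.

**Proposition 1.** *An equilibrium exists for every $g$ and $c$.*

*Proof.* See Appendix A. ∎

### 2.1 The Benchmark: Exogenous Signals

Suppose for a moment that the signal is $-\theta+\rho_i$. An agent who expects threshold $t$ assigns probability $G(z_i+t)$ to success. At $\theta=t$, this belief equals $G(\rho_i)$, which is uniformly distributed across agents. A mass $1-c$ attacks, and so $t=1-c$, as in Morris and Shin (2004). Once $A$ enters the signal, beliefs depend on the whole attack function, and this calculation is no longer available.

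### 2.2 Measuring Precision

For $\Delta>0$, let

$$d(\Delta)=\tfrac12\int|g(\rho)-g(\rho-\Delta)|\,d\rho .$$

Every strategy satisfies

$$|p_s(w+\Delta)-p_s(w)|\le d(\Delta)\le\kappa\Delta . \tag{4}$$

In particular, if $s_n\to s$, then $p_{s_n}\to p_s$ locally uniformly and $p'_{s_n}\to p'_s$ weak*. Our condition for uniqueness is

$$d(\Delta)<\Delta\quad\text{for all }\Delta>0. \tag{C}$$

The Fisher information is $I=4\int((\sqrt g)')^2$ if $\sqrt g$ is locally absolutely continuous, and $I=\infty$ otherwise.

**Lemma 1.** *Condition (C) holds in each of the following cases: (a) $\kappa<1$; (b) $I\le4$; (c) $g$ is unimodal and $g<1$ almost everywhere.*

*Proof.* Case (a) follows from (4).

In case (b), put $f=\sqrt g$ and $f_\Delta=f(\cdot-\Delta)$. Then $\|f-f_\Delta\|_2\le\Delta\|f'\|_2\le\Delta$. Also $\|f+f_\Delta\|_2<2$, since a density cannot be periodic. The Cauchy–Schwarz inequality gives $d(\Delta)\le\frac12\|f-f_\Delta\|_2\|f+f_\Delta\|_2<\Delta$.

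In case (c), the function $g(\rho)-g(\rho-\Delta)$ is nonnegative to the left of some point $x$ and nonpositive to its right. Hence $d(\Delta)=G(x)-G(x-\Delta)<\Delta$. ∎

## 3 A Lower Bound for Multiplicity

We first describe beliefs in a continuous equilibrium.

**Lemma 2.** *Let $(A,s)$ be a continuous equilibrium, and write $p=p_s$.*

1. *The function $w-p(w)$ is strictly increasing, the equilibrium has threshold $t=p(0)$, and*
$$U(z)=\int\big(\chi_{\{w\ge0\}}-c\big)\,g(z-w)\,\big(1-p'(w)\big)\,dw . \tag{5}$$
2. *$U(z)\to1-c$ as $z\to\infty$, and $U(z)\to-c$ as $z\to-\infty$.*

*Proof.* 1.) Put $T(w)=p(w)-w$. By (2), $T(w(\theta))=\theta$, so $w(\cdot)$ is injective. It is continuous and satisfies $|w(\theta)+\theta|\le1$. It is therefore a decreasing bijection of $\mathbf R$, with inverse $T$. Thus $w(\theta)\ge0$ exactly when $\theta\le T(0)=p(0)$. Since $T$ is Lipschitz, we may substitute $\theta=T(w)$ in (1), which gives (5).

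2.) Let $N(z)=\int g(z-w)(1-p'(w))\,dw$. Since $0\le1-p'\le1+\kappa$,

$$0\le(1-c)N(z)-U(z)\le(1+\kappa)(1-G(z)). \tag{6}$$

By (3), $(1-s)U\le0$. Hence $(1-c)(1-s)N\le(1+\kappa)(1-G)$ almost everywhere.

Take any $z_n\to\infty$. Along a subsequence, $s(z_n+\cdot)$ converges to a strategy $\bar s$. Put $\bar p=p_{\bar s}$, so that $\bar p'\le1$. Then $N(z_n+\cdot)$ converges pointwise and boundedly to $\bar N=g*(1-\bar p')$, and the last inequality gives $(1-\bar s)\bar N=0$ almost everywhere. By Tonelli's theorem,

$$\int(1-\bar p)(1-\bar p')\,dw=\int(1-\bar s)\bar N\,dz=0 .$$

So $\bar p$ has slope one on each component of the open set $\{\bar p<1\}$. Such a component has no finite left endpoint, since $\bar p$ would equal one there and then rise. Nor can it extend to $-\infty$, since $\bar p\ge0$. Thus $\bar p\equiv1$ and $\bar N\equiv1$. As the sequence was arbitrary, $N(z)\to1$, and (6) gives $U(z)\to1-c$.

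For $z\to-\infty$, we use $0\le U+cN\le(1+\kappa)G$ and $sU\ge0$. The same steps give $\bar p(1-\bar p')=0$. Hence $\bar p\equiv0$, $N(z)\to1$ and $U(z)\to-c$. ∎

**Proposition 2.** *For every $g$ of bounded variation and every $c$, any two continuous equilibria have the same threshold. Their strategies agree at almost every signal at which agents have a strict preference in at least one of them. In particular, the equilibria coincide if indifferent agents attack in both, or if $g$ is normal or Cauchy.*

*Proof.* Let the thresholds be $t_1\le t_2$. We align the equilibria, add their optimality conditions, and evaluate the sum.

1.) *Alignment.* For $j=1,2$, define

$$\tilde s_j(z)=s_j(z-t_j),\qquad \tilde U_j(z)=U_j(z-t_j),\qquad e_j(v)=v-p_{s_j}(v-t_j).$$

In equilibrium $j$, the variable $v=w+t_j$ satisfies $e_j(v)=t_j-\theta$. Each fundamental is thus measured by its distance from that equilibrium's own threshold. By Lemma 2, $e_j$ is Lipschitz and strictly increasing, $e_j(t_j)=0$, and

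$$\tilde U_j(z)=\int\big(\chi_{\{v\ge t_j\}}-c\big)\,g(z-v)\,e_j'(v)\,dv .$$

By part 2 of that lemma and (3), $\tilde s_1-\tilde s_2$ vanishes outside a bounded set. Therefore

$$\delta(v):=\int(\tilde s_1-\tilde s_2)(z)\,g(z-v)\,dz=e_2(v)-e_1(v)$$

is integrable and Lipschitz, and tends to zero at $\pm\infty$.

2.) *Optimality.* Condition (3) gives

$$(\tilde s_1-\tilde s_2)\tilde U_1\ \ge\ 0\ \ge\ (\tilde s_1-\tilde s_2)\tilde U_2\quad\text{a.e.} \tag{7}$$

Hence $J:=\int(\tilde s_1-\tilde s_2)(\tilde U_1-\tilde U_2)\,dz\ge0$.

3.) *Evaluation.* By Fubini's theorem,

$$
\begin{aligned}
J&=\int\delta\,\Big[\big(\chi_{\{v\ge t_1\}}-c\big)e_1'-\big(\chi_{\{v\ge t_2\}}-c\big)e_2'\Big]dv\\
&=c\int_{-\infty}^{\infty}\delta\delta'\,dv-\int_{t_2}^\infty\delta\delta'\,dv+\int_{t_1}^{t_2}(e_2-e_1)e_1'\,dv\\
&=\tfrac12\delta(t_2)^2+\int_{t_1}^{t_2}e_2e_1'\,dv-\tfrac12e_1(t_2)^2 .
\end{aligned}
$$

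Since $\delta(t_2)=-e_1(t_2)$, we obtain

$$J=\int_{t_1}^{t_2}e_2(v)\,e_1'(v)\,dv . \tag{8}$$

Now $e_2<0$ to the left of $t_2$, and $e_1$ is strictly increasing. If $t_1<t_2$, then (8) is strictly negative, contradicting step 2. So $t_1=t_2$ and $J=0$.

Both products in (7) must then vanish almost everywhere. Up to a null set, $s_1$ and $s_2$ can thus differ only where $U_1=U_2=0$. If indifferent agents attack, they agree there too. If $g$ is normal or Cauchy, then (5) is real analytic, being the convolution of $g$ with a bounded function, and by Lemma 2 it has finitely many zeros. In either case $s_1=s_2$. A continuous equilibrium is determined by its strategy, since $w(\cdot)=T^{-1}$. ∎

Under (C), the restriction to continuous equilibria can be dropped.

**Proposition 3.** *Suppose that (C) holds. For every $c$, all equilibria are continuous and have the same threshold $t$, which satisfies $|t-(1-c)|\le\kappa$. At most one equilibrium has indifferent agents attacking. If $g$ is normal or Cauchy, there is exactly one equilibrium.*

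*Proof.* By (4) and (C), $p_s(w)-w$ is a continuous, strictly decreasing bijection for every $s$. By (2), $w(\cdot)$ is its inverse and hence continuous. Propositions 1 and 2 now give everything except the bound on $t$.

By (5), $|U-(G-c)|\le\kappa$. Agents therefore attack where $G(z)>c+\kappa$ and abstain where $G(z)<c-\kappa$. The bound follows because $t=p_s(0)=E[s(\rho_i)]$ and $G(\rho_i)$ is uniform. ∎

In particular, the threshold converges to the benchmark value $1-c$ as the errors are scaled up.

## 4 The Bound Is Attained

**Proposition 4.** *There is a continuum of equilibrium thresholds in each of the following cases:*

1. *$g$ is symmetric about zero and unimodal, $g\ge1$ on a set of positive measure, and $c=\frac12$.*
2. *$g$ is uniform on an interval of length at most one, and $c$ is arbitrary. Here every $t\in[0,1]$ is an equilibrium threshold.*
3. *$g$ is log-concave, $\sup g>1$, and $c$ is arbitrary.*

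*Proof.* 1.) *Steady states.* In all three cases $g$ is unimodal. Put $h(v)=g(-v)$, let $H$ be its distribution function, and let $\tau(v)=H(v)-v$. The set $\{h\ge1\}$ is an interval with endpoints $\underline v<\overline v$. The function $\tau$ is nondecreasing between these points and strictly decreasing on either side. Let $v_-$ and $v_+$ be the inverses of its restrictions to $(-\infty,\underline v]$ and $[\overline v,\infty)$.

Fix $j\in[\tau(\underline v),\tau(\overline v)]$ and $k\in\mathbf R$. Let agents attack when $z\ge-k$, so that $p_s(w)=H(w+k)$. Define

$$A(\theta)=H(v(\theta)),\qquad v(\theta)=\begin{cases}v_+(\theta-k)&\text{if }\theta-k\le j,\\ v_-(\theta-k)&\text{otherwise.}\end{cases}$$

Then $w(\theta)=v(\theta)-k$, and (2) holds. The regime falls when $v(\theta)\ge k$. The threshold is thus $j+k$ if $k\in[v_-(j),v_+(j)]$, and $H(k)$ otherwise. A change of variables in (1) gives

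$$U(x-k)=\int f(v)h(v-x)\,dv, \tag{9}$$

where $f(v)=(\chi_{\{v\ge k\}}-c)(1-h(v))$ outside $[v_-(j),v_+(j)]$, and $f=0$ inside. We write

$$L_j=\int_{-\infty}^{v_-(j)}h(1-h)\,dv,\qquad R_j=\int_{v_+(j)}^\infty h(1-h)\,dv,\qquad M_j=L_j+R_j .$$

2.) *Thresholds at the jump.* Suppose that $R_j=cM_j$ for some $j$, and take any $k\in[v_-(j),v_+(j)]$. Then $U(-k)=R_j-cM_j=0$. By unimodality $f$ is nondecreasing, so $U(x-k)=\int f(x+y)h(y)\,dy$ is nondecreasing in $x$. Hence (3) holds. The thresholds $j+k$ fill the interval $[H(v_-(j)),H(v_+(j))]$, which has length $v_+(j)-v_-(j)>0$.

In case 1, the choice $j=\frac12$ gives $L_j=R_j$. In case 2, we have $L_j=R_j=0$, and the interval is $[0,1]$. This proves both cases.

3.) *Thresholds away from the jump.* In case 3, we have $\tau(\underline v)<\tau(\overline v)$. By step 2, we may assume that $R_j-cM_j$ never vanishes. Then $M_j>0$ for all $j$, and by continuity $R_j-cM_j$ has a constant sign. If it is positive, choose $k_j>v_+(j)$ to solve the first of the following equations. If it is negative, choose $k_j<v_-(j)$ to solve the second:

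$$\int_{k_j}^\infty h(1-h)\,dv=cM_j,\qquad \int_{-\infty}^{k_j}h(1-h)\,dv=(1-c)M_j. \tag{10}$$

With $k=k_j$ we have $U(-k)=0$. Also $h(k)>0$, because $h$ has mass on both sides of $k$.

We now use the usual single crossing argument (Karlin, 1968). By log-concavity, $h(v-x)h(k)-h(v)h(k-x)$ is nonnegative when $x(v-k)\ge0$ and nonpositive when $x(v-k)\le0$. Multiplying by $f(v)$ and integrating shows that (9) is nonnegative for $x>0$ and nonpositive for $x<0$. Each $j$ therefore gives an equilibrium with threshold $H(k_j)$.

By (10), different values of $M_j$ give different thresholds. Since $M_j$ is continuous in $j$, it remains to show that it is not constant. A change of variables gives

$$M_j=\int_{-\infty}^jh(v_+(y))\,dy+\int_j^\infty h(v_-(y))\,dy .$$

The first integrand is nondecreasing and the second is nonincreasing. If $M_j$ were constant, both would equal one constant $\gamma<1$ on $(\tau(\underline v),\tau(\overline v))$. Then $h=\gamma$ on an interval immediately to the left of $\underline v$ and on one immediately to the right of $\overline v$. A log-concave function can be flat at a positive level only at its maximum, so $\gamma=0$. But then $h$ vanishes outside $[\underline v,\overline v]$ and $M_j=0$, a contradiction. ∎

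**Corollary 1.**

1. *With normal errors of precision $\alpha_z$ and any $c$, equilibrium is unique if and only if $\alpha_z\le2\pi$.*
2. *With a bounded, symmetric, unimodal density, the equilibrium threshold is unique for every $c$ if and only if $g<1$ almost everywhere.*
3. *If $I\le4$, the equilibrium threshold is unique for every $c$. For each $I>4$, some density with this Fisher information has a continuum of thresholds for every $c$.*

*Proof.* Combine Lemma 1 with Propositions 3 and 4. The normal density is log-concave and attains its maximum $\sqrt{\alpha_z/(2\pi)}$ at a single point. The Laplace density $\lambda e^{-2\lambda|\rho|}$ is log-concave, with maximum $\lambda$ and $I=4\lambda^2$. ∎

The transition can be abrupt. Uniform errors on an interval longer than one give a single threshold. At length one, every $t\in[0,1]$ is a threshold.

## 5 Heavy Tails and Multiple Modes

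Our first example shows why Proposition 2 must allow general strategies. It also shows that log-concavity in case 3 of Proposition 4 cannot be weakened to symmetry and unimodality.

**Proposition 5.** *Let $g(\rho)=\sigma/(\pi(\sigma^2+\rho^2))$.*

1. *Fix $\sigma\ge1/\pi$. The unique equilibrium strategy switches between abstaining and attacking at finitely many signals. Their number tends to infinity as $c\to0$.*
2. *For every sufficiently small $c$, there is a $\sigma_c<1/\pi$ such that equilibrium remains unique for $\sigma\in(\sigma_c,1/\pi)$, although $\sup g>1$.*

*Proof.* See Appendix B. ∎

Near an upward cutoff, the attack responds strongly to the fundamental, so few fundamentals produce a net size in that range. A signal there is thus relatively likely to be an outlier from a distant state in which the regime falls. When $c$ is small, this makes attacking more attractive at the cutoff than somewhat above it, and a single cutoff cannot be sustained.

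The second example shows that, without unimodality, the height of the density cannot replace condition (C). Neither can the variance, since $g\le\varepsilon$ forces a variance of at least $1/(12\varepsilon^2)$.

**Proposition 6.** *Let $c=\frac12$. For every $\varepsilon>0$, there is a smooth symmetric density $g\le\varepsilon$, of bounded variation and finite variance, for which every $t\in[\frac13,\frac23]$ is an equilibrium threshold.*

*Proof.* See Appendix C. ∎

## 6 Discussion

When agents observe only the attack's net size, two equilibria can have different thresholds only if the attack is discontinuous in at least one of them. Several steady states under a single strategy, the mechanism identified by Grafenhofer and Kuhle (2021), are therefore necessary for an indeterminate threshold. Their constant $2\pi$ is exact for normal errors, and $4$ is the exact constant for Fisher information over all error shapes.

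The proof uses the flat prior and additive errors to translate equilibria, and the common cost $c$ to obtain identity (8). We make no claim about informative priors, heterogeneous costs, or the game with separate signals over $A$ and $\theta$. For general densities, our existence result allows indifferent agents to randomize. Finally, Proposition 5 shows that (C) is not necessary for uniqueness at a given cost. An exact criterion for each pair $(g,c)$ remains open.

## A Proof of Proposition 1

We use the theorem of Fan (1952) and Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

For $s\in\mathcal S$, let

$$w_s(\theta)=\max\{w:p_s(w)-w\ge\theta\}.$$

The inequality binds at the maximum. So $A_s(\theta)=\theta+w_s(\theta)$ solves (2), and $w_s$ is strictly decreasing. Define $U_s$ by (1), and let $B(s)$ be the set of strategies satisfying (3) for $U_s$. This set is nonempty and convex.

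Let $s_n\to s$. Since $p_{s_n}\to p_s$ locally uniformly, for every $\theta$ and $\epsilon>0$ we eventually have

$$w_s(\theta+\epsilon)\le w_{s_n}(\theta)\le w_s(\theta-\epsilon).$$

Thus $w_{s_n}\to w_s$ outside a countable set. Fix $z$. As $w_s$ is injective, there are only countably many $\theta$ at which $w_s(\theta)=0$ or $g$ is discontinuous at $z-w_s(\theta)$. Dominated convergence gives $U_{s_n}(z)\to U_s(z)$.

Now let $r_n\in B(s_n)$ converge to $r$. Then $r_n\to1$ almost everywhere on $\{U_s>0\}$, and $r_n\to0$ almost everywhere on $\{U_s<0\}$. So $r\in B(s)$, and the graph is closed. A fixed point $s$ gives the equilibrium $(A_s,s)$. ∎

## B Proof of Proposition 5

1.) Condition (C) holds by Lemma 1, so equilibrium is unique. The function $U$ has finitely many zeros, and its limits are given by Lemma 2. The strategy thus switches at points $z_1<\dots<z_K$, with $K$ odd and directions $\epsilon_k=(-1)^{k+1}$. Then $p'(w)=\sum_k\epsilon_kg(z_k-w)$, and (5) reads $U=S-cN$, where

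$$S(z)=\int_0^\infty g(z-w)(1-p'(w))\,dw,\qquad N(z)=1-\sum_k\epsilon_k\Gamma(z-z_k).$$

Here $\Gamma(x)=\int g(\rho+x)g(\rho)\,d\rho$ is continuous and vanishes at $\pm\infty$. Since $|p'|\le1$, we have $0\le N\le2$.

Suppose that $K$ stays bounded along a sequence $c_n\to0$. We may take $K$ constant. At a switching point, $S=c_nN\le2c_n$. On the other hand, $1-p'$ integrates to at least one over every interval of length two. Hence $S(z)\ge g(L+2)$ whenever $L\ge0$ and $z\ge-L$. All switching points therefore tend to $-\infty$.

Pass to a subsequence along which all differences $z^n_k-z^n_l$ converge in $[-\infty,\infty]$. Group together the indices whose differences have finite limits. Each group consists of consecutive indices, so its directions sum to $-1$, $0$ or $1$. Since the total is one, some group $Q$ has sum one. It begins and ends with an upward switch. Let $y_n$ be its first point, and put

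$$x_k=\lim_n(z_k^n-y_n)\quad(k\in Q),\qquad F(x)=\sum_{k\in Q}\epsilon_k\Gamma(x-x_k).$$

Locally uniformly in $x$, we have $N_n(y_n+x)\to1-F(x)$. Likewise $S_n(y_n+x)/S_n(y_n)\to1$, because $g(\rho+x)/g(\rho)\to1$ as $\rho\to-\infty$. Since $S_n(y_n)=c_nN_n(y_n)$, it follows that

$$U_n(y_n+x)/c_n\to F(x)-F(0)\quad\text{locally uniformly.}$$

Indifference at the switching points gives $F(x_k)=F(0)$ for $k\in Q$. Optimality gives $F(x)\le F(0)$ for $x<0$, and $F(x)\ge F(0)$ for $x>\max_{k\in Q}x_k$. Letting $x\to\pm\infty$ yields $F(0)=0$. Therefore

$$0=\sum_{k\in Q}\epsilon_kF(x_k)=\int\Big(\sum_{k\in Q}\epsilon_kg(x_k-w)\Big)^2dw .$$

This is impossible, since the function in parentheses integrates to one.

2.) Fix $c$ so small that the equilibrium at $\sigma=1/\pi$ has more than one switching point, and let $g$ be the density at this scale. We claim that, for nearby $\sigma$, every equilibrium satisfies $p'<1$ everywhere. All equilibria are then continuous, and Propositions 1 and 2 give the result.

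Suppose the claim fails. Then there are scales $\sigma_n\to1/\pi$, with densities $g_n$, equilibria $(A_n,s_n)$ and points $w_n$ such that $p_n'(w_n)\ge1$. Along a subsequence, $s_n\to s$. Since $g_n\to g$ and $g_n'\to g'$ in $L^1$, we have $p_n\to p_s$ and $p_n'\to p_s'$ locally uniformly. Equation (2) has a single solution $A(\theta)$ in the limit, so $A_n\to A$ pointwise.

For some constant $C$ and all $n$, $x$ and $a\in[0,1]$,

$$C^{-1}g(x)\le g_n(x-a)\le Cg(x).$$

Dominated convergence gives $U_n\to U$ pointwise. As in Appendix A, $(A,s)$ satisfies (3). It is thus the equilibrium at $\sigma=1/\pi$.

The regime always falls for $\theta\le0$ and survives for $\theta>1$. Hence

$$\tfrac{1-c}{C}G(z)-cC(1-G(z))\le U_n(z)\le(1-c)C\,G(z+1)-\tfrac cC(1-G(z+1)).$$

So there is an $L$, independent of $n$, such that $s_n=1$ above $L$ and $s_n=0$ below $-L$. It follows that $p_n'(w)\to0$ as $|w|\to\infty$, uniformly in $n$. The points $w_n$ are therefore bounded, and $p_s'(w)\ge1$ for some $w$. But

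$$p_s'(w)=-\int s(z)g'(z-w)\,dz\le g(0)=1,$$

with equality only if $s=\chi_{\{z>w\}}$. This contradicts the choice of $c$. ∎

## C Proof of Proposition 6

Let $\varphi$ be a centered normal density with $\eta:=\varphi(0)\le\min\{\varepsilon/2,10^{-3}\}$, and let $\Psi$ be its distribution function. Note that $\int|\varphi'|=2\eta$. We use the densities

$$g_n(\rho)=\varphi(\rho)(1+\cos n\rho)/Z_n ,$$

whose normalizing constants satisfy $Z_n\ge1$ and $Z_n\to1$. Thus $g_n\le\varepsilon$. We will select steady states so that the phase $nw$ indicates whether $\theta\le t$.

For a strategy $s$, define

$$a_s(w)=\frac1{Z_n}\int s(z)\varphi(z-w)\,dz,\qquad b_s(w)=\frac1{Z_n}\int s(z)e^{inz}\varphi(z-w)\,dz,$$

and $P_s(w,\psi)=a_s(w)+\operatorname{Re}(e^{-i\psi}b_s(w))$. Then $p_s(w)=P_s(w,nw)$, and both $|\partial_wP_s|$ and $|b_s'|$ are at most $2\eta$. Let

$$\mathcal K_n=\{s\in\mathcal S:\operatorname{Re}b_s(0)\ge\tfrac18\}.$$

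Given $t\in[\frac13,\frac23]$, the target phase is $0$ for $\theta\le t$ and $\pi$ for $\theta>t$. Call a solution of $p_s(w)-w=\theta$ *aligned* if $nw$ is within $\eta$ of the target, modulo $2\pi$. Let $w_s(\theta)$ be the largest aligned solution, or the largest solution if none is aligned. Put

$$V_s(z)=Z_n\int\operatorname{sgn}(t-\theta)\,g_n(z-w_s(\theta))\,d\theta ,$$

and let $B(s)$ be the set of strategies satisfying (3) with $V_s$ in place of $U$. Finally, let $D_s$ be the set of $\theta$ at which one of the two phases $0,\pi$ has no solution within $\eta$ of it.

1.) *Aligned solutions.* Take any sequence of indices $n\to\infty$, with $s_n\in\mathcal K_n$ and $t_n\in[\frac13,\frac23]$. Along a subsequence, both $s_n(z)$ and $s_n(z)e^{inz}$ converge weak*. Then $(a_{s_n},b_{s_n})\to(a,b)$ locally uniformly, and $b$ is real analytic. Moreover, $0\le a\le1$, and $|b|\ge\frac18-2\eta>0$ on $[-1,1]$. The set

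$$E=\{a(w)-w:b(w)=0\}$$

is therefore countable and disjoint from $[0,1]$.

Let $\theta_n\to\theta\notin E$. The equation $P_{s_n}(W,\psi)-W=\theta_n$ has a unique solution $W_n(\psi)$. It is continuous in $\psi$ and converges to the solution $W(\psi)$ of the limiting equation. If $W$ were equal to a constant $w_0$ on an interval, we would have $b(w_0)=0$ and hence $\theta\in E$.

The oscillation of $nW_n(\psi)-\psi$ thus tends to infinity on both $[-\eta,\eta]$ and $[\pi-\eta,\pi+\eta]$. For large $n$, this function takes a value in $2\pi\mathbf Z$ on each interval. At such a point, $w=W_n(\psi)$ solves $p_{s_n}(w)-w=\theta_n$ with phase $\psi$. So $\theta_n\notin D_{s_n}$ for large $n$. We conclude that $\chi_{D_{s_n}}\to0$ almost everywhere and, by compactness, that $D_{s_n}$ is eventually disjoint from $[0,1]$.

2.) *Best responses.* In the integral defining $V_{s_n}$, replace $\varphi(z-w_{s_n}(\theta))$ by $\varphi(z+\theta-t_n)$. Since $w_{s_n}(\theta)+\theta$ and $t_n$ lie in $[0,1]$, this changes the integral by at most $2\int|\varphi'|=4\eta$. Next replace the phase by its target. This gives

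$$\big|V_{s_n}(z)-\big(2\Psi(z)-1+\cos nz\big)\big|\le5\eta+2\int_{D_{s_n}}\varphi(z+\theta-t_n)\,d\theta .$$

By step 1, the last term tends to zero for every $z$.

If $z$ has density $\varphi$, the Riemann–Lebesgue lemma shows that $(2\Psi(z)-1,\ nz\bmod2\pi)$ converges in distribution to $(X,Y)$, independent and uniform on $[-1,1]$ and the circle. Let $r_n^*$ be the indicator of $\{2\Psi(z)-1+\cos nz>0\}$. Since $P(X+\cos Y>0\mid Y)=\frac12(1+\cos Y)$, we have $a_{r_n^*}(0)\to\frac12$ and $b_{r_n^*}(0)\to\frac14$. For any $r_n\in B(s_n)$,

$$\limsup_n\int|r_n-r_n^*|\,\varphi\,dz\le P(|X+\cos Y|\le6\eta)\le6\eta .$$

The sequences were arbitrary. We can therefore fix an $n$ so large that $r_n^*\in\mathcal K_n$ and that, for all $t\in[\frac13,\frac23]$, $s\in\mathcal K_n$ and $r\in B(s)$,

$$D_s\cap[0,1]=\emptyset,\qquad|a_r(0)-\tfrac12|\le7\eta,\qquad|b_r(0)-\tfrac14|\le7\eta . \tag{11}$$

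3.) *Fixed point.* Fix $t$. By (11), $B$ maps the nonempty compact convex set $\mathcal K_n$ into itself. To see that its graph is closed, let $s_k\to s$. The function $p_s(w)-w$ is real analytic and nonconstant, and $p_{s_k}\to p_s$ locally in $C^1$.

Exclude the countably many $\theta$ that are critical values of $p_s(w)-w$, or that have a solution with $nw\in\pm\eta+\pi\mathbf Z$. For any other $\theta$, the solutions are finite in number and simple. For large $k$, they correspond one to one to nearby solutions for $s_k$, with the same alignment. Thus $w_{s_k}\to w_s$ almost everywhere. The same reasoning shows that $w_s$ is continuous outside a countable set, and hence measurable. So $V_{s_k}\to V_s$ pointwise, and the argument of Appendix A gives a fixed point $s\in B(s)$.

4.) *Verification.* The function $A(\theta)=\theta+w_s(\theta)$ satisfies (2). For $\theta\in[0,1]$, the solution $w=w_s(\theta)$ is aligned and $|w|\le1$. By (11), $A(\theta)=P_s(w,nw)$ is within $17\eta<\frac1{12}$ of $\frac34$ if $\theta\le t$, and of $\frac14$ if $\theta>t$. Outside $[0,1]$, the outcome does not depend on $A$. The regime therefore falls exactly when $\theta\le t$. Hence $V_s=2Z_nU$, and (3) holds. ∎
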